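# Limits on the accuracy of block conjugate gradient methods for shifted systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi–shift conjugate gradient method relies on two properties: a positive shift does not increase the residual, and long search directions are canceled by small coefficients. We determine how much of this survives for several right-hand sides. Let the residual blocks have condition number at most $\mu$, put $\gamma=2\mu/(1+\mu^2)$, and let the shift be comparable to the norm of the unshifted matrix. In exact arithmetic, an unshifted relative residual $\delta$ guarantees a shifted one of order $\delta^\gamma$. The cancellation weakens by at most a factor of order $K^{(1-\gamma)/2}$, where $K$ is the unshifted condition number. Both exponents are optimal for every $\mu>1$, already for two right-hand sides.

We then allow worst-case normwise errors $\varepsilon$ in the matrix–vector products. For every $\nu\in(\gamma,1)$, any deterministic implementation that takes only the products of the coupled two–term recurrences can be forced to make relative errors of order $\varepsilon K^{(1-\nu)/2}$ for CG, when $\varepsilon\sqrt K\le1/2$, and of order $\varepsilon^\nu$ for CGLS with a well-conditioned rectangular matrix. A $6\times5$ example with a nearly rank deficient residual block exhibits an error of at least $1/30$ in ordinary floating point arithmetic.

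## 1 Introduction

Let $\mathbf A$ be a real matrix and let $\mathbf B$ have $s$ columns. We consider, for $\tau\ge0$, the families

$$(\mathbf A+\tau\mathbf I)\mathbf X^\tau=\mathbf B, \tag{1.1}$$

with $\mathbf A$ symmetric positive definite, and

$$(\mathbf A^T\mathbf A+\tau\mathbf I)\mathbf X^\tau=\mathbf A^T\mathbf B, \tag{1.2}$$

with $\mathbf A$ of full column rank. A multi–shift method runs CG for (1.1), or CGLS for (1.2), with $\tau=0$ only. It assembles the solutions for the other shifts from the vectors of this one run.

For $s=1$, two facts support this procedure. First, the shifted residual is never larger than the unshifted one, see, e.g., [7]. The second fact is due to van den Eshof and Sleijpen [5]. Coupled two–term recurrences perturb the Lanczos relation in proportion to $\|\mathbf p_j\|/\|\mathbf r_j\|$, which can be very large. However, this ratio is multiplied by the corresponding Lanczos coordinate $y_j$ of the solution, and

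$$\frac{\|\mathbf p_j\|}{\|\mathbf r_j\|}\,|y_j|\le\|\mathbf x\|. \tag{1.3}$$

They prove this for $\tau=0$ and exact quantities [5, Section 3], and their experiments show high accuracy for positive shifts as well. They also relate their approach to the band Lanczos process of Bai and Freund [1], which has several starting vectors. We ask how far their results extend to $s>1$.

Such methods are in use. Block CG goes back to O'Leary [12], and more robust forms to Dubrulle [4]. The shifted solver SBCGrQ of Futamura et al. [9] is built on one of these forms. De Forcrand and Keegan apply it in lattice QCD and terminate on the unshifted residual [6, Algorithm 1]. They report that, at a fixed tolerance, some shifted residuals increase with the block size. It is known that the shifted residual block is the unshifted one times an $s\times s$ matrix, see [8]. Loss of accuracy in block CG is commonly attributed to nearly rank deficient blocks, see the discussion in [14]. We are not aware of earlier sharp estimates for the shifted block residual in terms of the unshifted one, or of lower bounds for the attainable accuracy of these solvers.

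We show that shifting causes a loss of its own, which needs no rank deficiency. If the residual blocks have condition number at most $\mu$, this loss is governed by

$$\gamma\equiv\frac{2\mu}{1+\mu^2}. \tag{1.4}$$

For example, take $\mu=3$ and a well-conditioned shifted system. Asymptotically, only $60\%$ of the digits gained in the unshifted residual are then guaranteed for the shifted one. For $\mu=10$ the figure is below $20\%$.

Section 2 puts the recurrences in a convenient form. Section 3 gives block versions of the two facts above, and Section 4 shows that neither remains true with $\gamma$ replaced by a larger number. These sections assume exact arithmetic. Section 5 derives lower bounds for the attainable accuracy under normwise errors in the products, together with a posteriori upper bounds with the matching exponents. Section 6 follows a small example through floating point arithmetic. Our examples for (1.2) are rectangular, whereas the analysis in [5] assumes a square matrix.

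## 2 Block conjugate gradient methods

Write $\mathbf M=\mathbf A$, $\mathbf R_0=\mathbf B$ for (1.1), and $\mathbf M=\mathbf A^T\mathbf A$, $\mathbf R_0=\mathbf A^T\mathbf B$ for (1.2). The extreme eigenvalues of $\mathbf M$ are $\lambda\le\Lambda$, and

$$K\equiv\Lambda/\lambda,\qquad \kappa_\tau\equiv(\Lambda+\tau)/(\lambda+\tau).$$

Norms without a subscript are 2-norms. With $\mathbf P_0=\mathbf R_0$ and $\mathbf X_0=\mathbf 0$, block CG reads

$$\mathbf R_{j+1}=\mathbf R_j-\mathbf M\mathbf P_j\alpha_j,\quad \mathbf P_{j+1}=\mathbf R_{j+1}+\mathbf P_j\beta_j,\quad \mathbf X_{j+1}=\mathbf X_j+\mathbf P_j\alpha_j, \tag{2.1}$$

where

$$\phi_j\equiv\mathbf R_j^T\mathbf R_j,\quad \alpha_j\equiv(\mathbf P_j^T\mathbf M\mathbf P_j)^{-1}\phi_j,\quad \beta_j\equiv\phi_j^{-1}\phi_{j+1}.$$

Block CGLS starts with $\mathbf Z_0=\mathbf B$ and obtains $\alpha_j$ and the residuals from

$$\mathbf C_j=\mathbf A\mathbf P_j,\quad \alpha_j=(\mathbf C_j^T\mathbf C_j)^{-1}\phi_j,\quad \mathbf Z_{j+1}=\mathbf Z_j-\mathbf C_j\alpha_j,\quad \mathbf R_{j+1}=\mathbf A^T\mathbf Z_{j+1}. \tag{2.2}$$

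We assume that $\mathbf R_0,\dots,\mathbf R_{k-1}$ have full column rank. The blocks $\mathbf R_0,\dots,\mathbf R_k$ are then mutually orthogonal, and the $\mathbf P_j$ are mutually $\mathbf M$-orthogonal [12].

For $j<k$, introduce

$$m_j\equiv\phi_j^{-1},\qquad \mathbf Q_j\equiv\mathbf P_jm_j,\qquad \ell_j\equiv(\mathbf Q_j^T\mathbf M\mathbf Q_j)^{-1}.$$

The positive definite matrices $m_j$ and $\ell_j$ are the *Stieltjes parameters* of the process. This parametrization is known, see Zimmerling, Druskin and Simoncini [15, Section 3] and the references there. We derive what we need from it. The recurrences become

$$\mathbf Q_j=\sum_{i\le j}\mathbf R_im_i,\qquad \mathbf M\mathbf Q_j\ell_j=\mathbf R_j-\mathbf R_{j+1}. \tag{2.3}$$

Every vector in the $k$-th block Krylov subspace can be written as

$$\mathbf x=\sum_{j<k}\mathbf R_jm_ju_j=\sum_{j<k}\mathbf Q_j(u_j-u_{j+1}),\qquad u_j\in\mathbb R^s,\quad u_k\equiv0, \tag{2.4}$$

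and orthogonality gives

$$\|\mathbf x\|^2=\sum_{j<k}u_j^Tm_ju_j,\qquad \mathbf x^T\mathbf M\mathbf x=\sum_{j<k}(u_j-u_{j+1})^T\ell_j^{-1}(u_j-u_{j+1}). \tag{2.5}$$

Fix $c\in\mathbb R^s$, and put $\theta_j\equiv\ell_j^{-1}(u_j-u_{j+1})$ and $\theta_{-1}\equiv c$. Summation by parts yields

$$\mathbf R_0c-(\mathbf M+\tau\mathbf I)\mathbf x=\sum_{j<k}\mathbf R_j(\theta_{j-1}-\theta_j-\tau m_ju_j)+\mathbf R_k\theta_{k-1}.$$

Let $\mathbf X_k^\tau$ be the Galerkin approximation for the shift $\tau$, and $\mathbf R_k^\tau$ its residual. Then $\mathbf x=\mathbf X_k^\tau c$ is characterized by

$$u_j-u_{j+1}=\ell_j\theta_j,\qquad \theta_{j-1}-\theta_j=\tau m_ju_j\quad(0\le j<k),\qquad \theta_{-1}=c,\quad u_k=0, \tag{2.6}$$

and

$$\mathbf R_k^\tau c=\mathbf R_k\theta_{k-1}. \tag{2.7}$$

We have $u_j=U_j^\tau c$ with $U_j^\tau\equiv\mathbf R_j^T\mathbf X_k^\tau$. For $s=1$, the number $\|\mathbf Q_jU_j^\tau\|$ is precisely the left side of (1.3).

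Any positive definite $m_j,\ell_j$ $(j<k)$ can occur. To see this, let $\mathbf E_0,\dots,\mathbf E_{k-1}$ be the block columns of the identity of order $ks$, and define

$$\mathbf R_j=\mathbf E_jm_j^{-1/2},\quad \mathbf R_k=\mathbf 0,\quad \mathbf N=\sum_{j<k}\mathbf E_j\ell_j^{-1/2}(\mathbf R_j-\mathbf R_{j+1})^T,\quad \mathbf M=\mathbf N^T\mathbf N. \tag{2.8}$$

With $\mathbf Q_j$ the sum in (2.3), the matrix $(\mathbf R_i-\mathbf R_{i+1})^T\mathbf Q_j$ equals $I$ for $i=j$ and vanishes otherwise. Hence $\mathbf N\mathbf Q_j=\mathbf E_j\ell_j^{-1/2}$. It follows that $\mathbf M$ is positive definite, that $\mathbf Q_j^T\mathbf M\mathbf Q_j=\ell_j^{-1}$, and that (2.3) holds. By induction, block CG generates exactly these blocks.

## 3 The effect of the shift

In this section $\operatorname{cond}(\mathbf R_j)\le\mu$ for $j<k$. Since $\operatorname{cond}(m_j)\le\mu^2$, the Kantorovich inequality [11, Section 7.4] states that

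$$u^Tm_ju\ge\gamma\,\|u\|\,\|m_ju\|\qquad\text{for all }u. \tag{3.1}$$

Take $\tau>0$ and $c\ne0$ in (2.6), and define $h_j\equiv\theta_{j-1}^Tu_j$ and $\tilde h_j\equiv\theta_j^Tu_j$. Then

$$h_j=\tilde h_j+\tau u_j^Tm_ju_j,\qquad \tilde h_j=h_{j+1}+\theta_j^T\ell_j\theta_j,\qquad h_k=0. \tag{3.2}$$

All $\tilde h_j$ with $j<k$ are positive. Otherwise $\theta_j=u_{j+1}=0$, and running (2.6) backwards would give $c=0$.

For $s=1$ we obtain $u_{j+1}/u_j=h_{j+1}/\tilde h_j\in[0,1)$ and $\theta_j/\theta_{j-1}=\tilde h_j/h_j\in(0,1)$. This monotonicity is behind both facts in the introduction. For $s>1$ it is replaced by the following.

**Lemma 3.1.** *The functions $h^{1+\gamma}\|\theta\|^{-2\gamma}$ and $h^{1-\gamma}\|\theta\|^{2\gamma}$ are nonincreasing along the sequence of pairs*

$$(h_0,\theta_{-1}),\ (\tilde h_0,\theta_0),\ (h_1,\theta_0),\ (\tilde h_1,\theta_1),\ \dots,\ (\tilde h_{k-1},\theta_{k-1}).$$

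*Proof.* From $(\tilde h_j,\theta_j)$ to $(h_{j+1},\theta_j)$ only $h$ changes, and it decreases. For the other steps put $u=u_j$ and $v=\tau m_ju_j$, and let

$$\theta(t)=\theta_{j-1}-tv,\qquad h(t)=\theta(t)^Tu,\qquad 0\le t\le1.$$

This path joins $(h_j,\theta_{j-1})$ to $(\tilde h_j,\theta_j)$. On it $h>0$, so $\theta\ne0$, and $(\log h)'=-u^Tv/h<0$. Moreover,

$$(\log\|\theta\|^2)'=\rho\,(\log h)',\qquad \rho\equiv\frac{2(\theta^Tu)(\theta^Tv)}{\|\theta\|^2\,u^Tv}.$$

The eigenvalues of $uv^T+vu^T$ lie between $u^Tv-\|u\|\|v\|$ and $u^Tv+\|u\|\|v\|$. Thus (3.1) gives $|\rho-1|\le1/\gamma$. The logarithmic derivatives of the two functions are $(1+\gamma-\gamma\rho)(\log h)'$ and $(1-\gamma+\gamma\rho)(\log h)'$. Neither is positive. ∎

We need three estimates that involve the spectrum. By (2.5) and (3.2), $h_0=\mathbf x^T(\mathbf M+\tau\mathbf I)\mathbf x=\mathbf x^T\mathbf R_0c$. Therefore

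$$h_0\le(\Lambda+\tau)\|\mathbf x\|^2,\qquad h_0\le\|\mathbf R_0c\|^2/(\lambda+\tau). \tag{3.3}$$

Next, the vector $\mathbf y=\sum_{i\ge j}\mathbf Q_i\ell_i\theta_i=\mathbf Q_ju_j+\sum_{i>j}\mathbf R_im_iu_i$ satisfies $\|\mathbf y\|\ge\|\mathbf Q_ju_j\|$ and $\mathbf y^T\mathbf M\mathbf y=\sum_{i\ge j}\theta_i^T\ell_i\theta_i$. Hence

$$h_j\ge\lambda\|\mathbf Q_ju_j\|^2+\tau\|\mathbf R_jm_ju_j\|^2\ge(\lambda+\tau)\|\mathbf R_jm_ju_j\|^2. \tag{3.4}$$

Finally, (2.3) gives

$$\|\mathbf R_j\theta_j\|^2+\|\mathbf R_{j+1}\theta_j\|^2=\|\mathbf M\mathbf Q_j\ell_j\theta_j\|^2\le\Lambda\,\theta_j^T\ell_j\theta_j\le\Lambda\tilde h_j. \tag{3.5}$$

**Theorem 3.2.** *Suppose that $\operatorname{cond}(\mathbf R_j)\le\mu$ for all $j<k$. For $\tau>0$, $j<k$ and $c\in\mathbb R^s$,*

$$\|\mathbf R_k^\tau\|\le\big(\sqrt{\kappa_\tau}\,\|\mathbf R_0\|\big)^{1-\gamma}\,\|\mathbf R_k\|^\gamma, \tag{3.6}$$

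$$\|\mathbf Q_jU_j^\tau c\|\le5\sqrt{\kappa_\tau}\,(1+\tau/\lambda)^{(1-\gamma)/2}\,\|\mathbf X_k^\tau c\|. \tag{3.7}$$

*For $\tau=0$,*

$$\|\mathbf Q_jU_j^0\|_F\le\mu\,\|\mathbf X_k\|_F. \tag{3.8}$$

*Proof.* We may take $\|c\|=1$. By (3.5) and the lemma,

$$\|\mathbf R_k\theta_{k-1}\|^2\le(\Lambda\tilde h_{k-1})^{1-\gamma}\big(\|\mathbf R_k\|\|\theta_{k-1}\|\big)^{2\gamma}\le(\Lambda h_0)^{1-\gamma}\|\mathbf R_k\|^{2\gamma}.$$

With (2.7) and (3.3), this proves (3.6).

From $\theta_{j-1}=\theta_j+\tau m_ju_j$, (3.5) and the Cauchy–Schwarz inequality, we get $\|\mathbf R_j\theta_{j-1}\|^2\le(\Lambda+\tau)h_j$. Together with (3.4) this shows that

$$\|u_j\|\|\theta_{j-1}\|\le\mu\,\|\mathbf R_jm_ju_j\|\,\|\mathbf R_j\theta_{j-1}\|\le\mu\sqrt{\kappa_\tau}\,h_j.$$

For $i\le j$ we also have $h_i\le\|u_i\|\|\theta_{i-1}\|$ and $h_i\le h_0$. The lemma therefore gives

$$(\mu^2\kappa_\tau)^{-\gamma}h_j^{1-\gamma}\|u_j\|^{2\gamma}\le\frac{h_j^{1+\gamma}}{\|\theta_{j-1}\|^{2\gamma}}\le\frac{h_i^{1+\gamma}}{\|\theta_{i-1}\|^{2\gamma}}\le h_0^{1-\gamma}\|u_i\|^{2\gamma}.$$

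Put $G\equiv\|\mathbf Q_ju_j\|^2/\|\mathbf x\|^2$. Since $\|\mathbf Q_ju_j\|^2=\sum_{i\le j}u_j^Tm_iu_j$, we have $G\le\mu^2\max_{i\le j}\|u_j\|^2/\|u_i\|^2$. Consequently,

$$G^\gamma\le\mu^{4\gamma}\kappa_\tau^\gamma\,(h_0/h_j)^{1-\gamma}.$$

By (3.3) and (3.4), $h_0/h_j\le\kappa_\tau(1+\tau/\lambda)/G$. Thus $G\le\mu^{4\gamma}\kappa_\tau(1+\tau/\lambda)^{1-\gamma}$. Now (3.7) follows from $\mu^{2\gamma}\le\exp(4\mu^{-1}\log\mu)\le e^{4/e}<5$.

For $\tau=0$ all $\theta_j$ equal $c$, so $U_j^0=\sum_{i\ge j}\ell_i$. These positive definite matrices decrease with $j$, and so do their Frobenius norms. Hence $\operatorname{tr}(U_j^0m_iU_j^0)\le\mu^2\operatorname{tr}(U_i^0m_iU_i^0)$ for $i\le j$. Summing over $i$ gives (3.8). ∎

For later use we note that (3.5) implies $\|\theta_j\|^2\le\mu^2\Lambda\tilde h_j/\|\mathbf R_j\|^2$. With the lemma and (3.3), this gives, for $\|c\|=1$,

$$\|\theta_j\|\le\big(\mu\sqrt{\kappa_\tau}\,\|\mathbf R_0\|/\|\mathbf R_j\|\big)^{1-\gamma},\qquad 0\le j<k. \tag{3.9}$$

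By (3.8), the cancellation (1.3) carries over to well-conditioned blocks when there is no shift. For $\tau$ comparable to $\Lambda$, however, (3.7) contains the factor $K^{(1-\gamma)/2}$. We show next that this cannot be avoided.

## 4 Sharpness of the exponents

Fix $\mu>1$ and $\nu\in(\gamma,1)$. In this section and in Theorem 5.1, the constants implied by $\asymp$ and $\gtrsim$ depend only on $\mu$ and $\nu$.

We prescribe a solution of (2.6) for $s=2$ and $\tau=1$, and then find parameters that produce it. The vectors $u_j$ and $\theta_j$ will lie on logarithmic spirals, one turning outwards and the other inwards. The mechanism resembles De Giorgi's example [3] of an elliptic system with an unbounded solution.

Identify $\mathbb R^2$ with $\mathbb C$. Let $v\ne0$, let $O_v$ be the rotation over $\arg v$, and let $a=|a|e^{\mathrm i\omega}$ have positive real part. The matrix

$$S(a,v)\equiv|a|\,O_v\begin{bmatrix}\cos\omega&\sin\omega\\ \sin\omega&2/\cos\omega-\cos\omega\end{bmatrix}O_v^T$$

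maps $v$ to $av$. Its middle factor has determinant one and trace $2/\cos\omega$. So $S(a,v)$ is positive definite, and its eigenvalues depend only on $a$. For $|a|=1$ and $\cos\omega=\gamma$ they are $\mu$ and $1/\mu$.

Define $0<\psi<\chi<\pi/2$ by $\cos\psi=\nu$ and $\cos\chi=\gamma$. For a sign $\sigma=\pm1$ and $t>0$, put

$$z=e^{\mathrm i\psi},\qquad \zeta=e^{-t(z-\sigma)},\qquad \xi=e^{-t(z+\sigma)},\qquad q=e^{\sigma t},$$

so that $\zeta=q^2\xi$. Also put

$$w_1=(1-\xi)e^{-\mathrm i\chi}/\xi,\qquad w_2=(1-\zeta)w_1.$$

As $t\to0$,

$$\operatorname{Re}w_1/t\to\operatorname{Re}\big((z+\sigma)e^{-\mathrm i\chi}\big)=\cos(\chi-\psi)+\sigma\cos\chi>0,$$

$$\operatorname{Re}w_2/t^2\to\operatorname{Re}\big((z^2-1)e^{-\mathrm i\chi}\big)=2\sin\psi\,\sin(\chi-\psi)>0.$$

We fix $t$ so small that $w_1$ and $w_2$ have positive real part for both signs.

For $k\ge2$ and $0\le j<k$, let

$$\theta_j=\xi^{j+1},\qquad u_j=(1-\xi)e^{-\mathrm i\chi}\zeta^j. \tag{4.1}$$

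Direct substitution shows that

$$\theta_{j-1}-\theta_j=q^{-2j}e^{\mathrm i\chi}u_j\quad(j\ge1),\qquad u_j=q^{2j}w_1\theta_j,\qquad u_j-u_{j+1}=q^{2j}w_2\theta_j\quad(j\le k-2).$$

Hence (4.1) solves (2.6) with $\tau=1$, $c=\theta_0+u_0$ and

$$\begin{aligned}
m_0&=I, & m_j&=q^{-2j}S(e^{\mathrm i\chi},u_j)\quad(1\le j<k),\\
\ell_{k-1}&=q^{2k-2}S(w_1,\theta_{k-1}),\qquad & \ell_j&=q^{2j}S(w_2,\theta_j)\quad(0\le j\le k-2).
\end{aligned} \tag{4.2}$$

The vector $c$ does not depend on $k$, and it is nonzero because $c^Tu_0>0$. Let $\mathbf M$ and the $\mathbf R_j$ be given by (2.8). Then $\mathbf R_0$ has orthonormal columns and $\operatorname{cond}(\mathbf R_j)\le\mu$ for $j<k$.

It remains to locate the spectrum. The eigenvalues of $m_j$ and of $\ell_j^{-1}$ are $\asymp q^{-2j}$. Insert arbitrary coefficients $q^jv_j$, with $v_k=0$, in (2.5). This shows that the Rayleigh quotient of $\mathbf M$ is

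$$\asymp\ \sum_j\|v_j-qv_{j+1}\|^2\Big/\sum_j\|v_j\|^2.$$

The upper bidiagonal matrix with entries $1$ and $-q$ has norm between $1$ and $1+q$. Its inverse has entries $q^{j-i}$ for $i\le j$, and thus has norm between $\max(1,q^{k-1})$ and $\sum_{j<k}q^j$. We conclude that

$$\Lambda\asymp1,\qquad \lambda\asymp1\ \text{ if }\sigma=-1,\qquad \lambda\asymp e^{-2tk}\ \text{ if }\sigma=1. \tag{4.3}$$

**Theorem 4.1.** *Let $\mu>1$ and $\gamma<\nu<1$. There are two sequences of problems, indexed by $k$, with $s=2$, $\tau=1$, $\Lambda\asymp1$, $\mathbf R_0^T\mathbf R_0=I$ and $\operatorname{cond}(\mathbf R_j)\le\mu$ for $j<k$, with the following properties.*

*(a) In the first, $K\asymp1$, $\|\mathbf R_k\|\to0$ and $\|\mathbf R_k^\tau\|\gtrsim\|\mathbf R_k\|^\nu>0$.*

*(b) In the second, $K\to\infty$ and $\|\mathbf Q_{k-1}U_{k-1}^\tau\|\gtrsim K^{(1-\nu)/2}\|\mathbf X_k^\tau\|$.*

*Proof.* (a) Take $\sigma=-1$. Before applying (2.8), append one more pair of parameters, $m_k=q^{-2k}I$ and $\ell_k=q^{2k}I$. This preserves (4.3) and does not alter (2.6) at step $k$. Now $\|\mathbf R_k\|=e^{-tk}$, while (2.7) gives

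$$\|\mathbf R_k^\tau c\|=e^{-tk}|\xi|^k=e^{-\nu tk}.$$

(b) Take $\sigma=1$. We have $\|\mathbf X_k^\tau\|\le1$. Since $m_0=I$,

$$\|\mathbf Q_{k-1}u_{k-1}\|\ge\|u_{k-1}\|\asymp e^{(1-\nu)tk}\asymp K^{(1-\nu)/2}.\qquad∎ \tag{4.4}$$

These examples stay away from deflation uniformly in $k$. Indeed, $\mathbf M$ is its own block Lanczos matrix, and its subdiagonal blocks $-m_{j+1}^{-1/2}\ell_j^{-1}m_j^{-1/2}$ have all singular values $\asymp1$.

Part (a) concerns the Galerkin approximations themselves. It therefore applies to any solver that computes them and stops on the unshifted residual.

## 5 The effect of errors in the products

A large factor in an error estimate need not mean a large error. A better way of solving the projected system might also avoid it. We now exclude both possibilities.

A *coupled method* is a deterministic algorithm that receives $\mathbf B$ and $\tau$, has access to $\mathbf A$ only by requesting products, and obeys one restriction. Suppose the replies are exact, and the recurrences reach $\mathbf R_k=\mathbf 0$ through blocks of full rank. Then the method requests only

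- products $\mathbf A\mathbf p$ with $\mathbf p$ in the range of one of $\mathbf P_0,\dots,\mathbf P_{k-1}$, and
- for CGLS, also products $\mathbf A^T\mathbf z$ with $\mathbf z$ in the range of one of $\mathbf Z_0,\dots,\mathbf Z_k$.

All other computations are unrestricted and may be exact. The class contains the multi–shift versions of (2.1) and (2.2), with any solver for the projected systems. It also contains the variants that change basis within each block, such as those based on [4] and SBCGrQ [6, 9].

A reply to a request with vector $\mathbf v$ is called *$\varepsilon$-accurate* if its error is at most $\varepsilon\|\mathbf A\|\|\mathbf v\|$. This is the error model of [5, (3.6)–(3.7)].

**Theorem 5.1.** *Let $\mu>1$, $\gamma<\nu<1$, $s=2$ and $\tau=1$. Consider any coupled method, and denote its output by $\widetilde{\mathbf X}$.*

*(a) (CG.) For arbitrarily large $K$ and every $0<\varepsilon\le1/(2\sqrt K)$, there are a positive definite $\mathbf A$ with $\operatorname{cond}(\mathbf A)\asymp K$ and $\operatorname{cond}(\mathbf A+\mathbf I)\asymp1$, a $\mathbf B$ with orthonormal columns, and $\varepsilon$-accurate replies, such that*

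$$\|\widetilde{\mathbf X}-\mathbf X^\tau\|\gtrsim\varepsilon K^{(1-\nu)/2}\,\|\mathbf X^\tau\|.$$

*(b) (CGLS.) For every sufficiently small $\varepsilon>0$, there are a rectangular $\mathbf A$ and a $\mathbf B$, both with all singular values $\asymp1$, and $\varepsilon$-accurate replies, such that*

$$\|\widetilde{\mathbf X}-\mathbf X^\tau\|\gtrsim\varepsilon^\nu\,\|\mathbf X^\tau\|.$$

*With these replies, the recurrences generate residual blocks of condition number at most $\mu$ until they end with $\mathbf R_k=\mathbf 0$. The unshifted iterate satisfies $\|\mathbf B-\mathbf A\mathbf X_k\|\le\varepsilon\mu\|\mathbf A\|\|\mathbf X_k\|_F$ in (a), and is the exact least squares solution in (b).*

*Proof.* We construct three matrices $\mathbf A_0$, $\mathbf A_+$ and $\mathbf A_-$, and answer all requests with exact products by $\mathbf A_0$. These replies will be $\varepsilon$-accurate for both $\mathbf A_+$ and $\mathbf A_-$. The output is the same in the two cases. For one of them, the error is therefore at least half the distance between the two solutions.

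(a) Take $\mathbf M$ from (4.2) and (2.8) with $\sigma=1$, and let $K=\Lambda/\lambda$. Let $\mathbf w$ be the unit vector along $\mathbf Q_{k-1}u_{k-1}$, and put

$$\mathbf g=\mathbf R_{k-1}\mathbf Q_{k-1}^T\mathbf w,\qquad \mathbf A_\pm=\begin{bmatrix}\mathbf M&\pm\varepsilon\Lambda\mathbf g\\ \pm\varepsilon\Lambda\mathbf g^T&\Lambda\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}\mathbf R_0\\0\end{bmatrix}.$$

The matrix $\mathbf A_0$ is obtained by setting $\varepsilon=0$. Its CG blocks are those of $\mathbf M$ with a zero row appended. We have $\mathbf g^T\mathbf Q_j=0$ for $j<k-1$, and $\mathbf g^T\mathbf Q_{k-1}=\mathbf w^T\mathbf Q_{k-1}$. So $|\mathbf g^T\mathbf p|\le\|\mathbf p\|$ on the range of each $\mathbf Q_j$. As $\|\mathbf A_\pm\|\ge\Lambda$, the replies are $\varepsilon$-accurate.

From $\mathbf M^{-1}=\sum_j\mathbf Q_j\ell_j\mathbf Q_j^T$ we get $\mathbf g^T\mathbf M^{-1}\mathbf g\le\mathbf w^T\mathbf M^{-1}\mathbf w\le1/\lambda$. Thus

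$$\|\mathbf A_0^{-1/2}(\mathbf A_\pm-\mathbf A_0)\mathbf A_0^{-1/2}\|\le\varepsilon\sqrt K\le\tfrac12.$$

With (4.3), this proves positive definiteness and the claims on the condition numbers.

Let $\mathbf x=(\mathbf M+\mathbf I)^{-1}\mathbf R_0c$. This is the vector (2.4) with the coefficients (4.1). By block elimination, the last entry of $\mathbf X^\tau c$ equals $\mp\varepsilon\Lambda\,\mathbf g^T\mathbf x/D$. The Schur complement $D\in(0,\Lambda+1]$ does not depend on the sign. Now $\mathbf g^T\mathbf x=\|\mathbf Q_{k-1}u_{k-1}\|$ and $\|\mathbf X^\tau\|\le1$, so (4.4) gives the lower bound.

The only possibly nonzero row of $\mathbf B-\mathbf A_\pm\mathbf X_k$ is $\mp\varepsilon\Lambda\mathbf w^T\mathbf Q_{k-1}U_{k-1}^0$. It is bounded by means of (3.8).

(b) Take $\mathbf N$ from (4.2) and (2.8) with $\sigma=-1$, so that $q<1$. Let $k$ be the largest integer with $q^k\ge C\varepsilon$, where the constant $C$ is chosen below. Then $\|\theta_{k-1}\|=e^{(1-\nu)tk}\asymp\varepsilon^{\nu-1}$. For small $\varepsilon$ it follows that $\|c-\theta_{k-1}\|\asymp\varepsilon^{\nu-1}$. Let $v$ be the unit vector along $c-\theta_{k-1}$, and put

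$$\mathbf g=\mathbf E_{k-1}\ell_{k-1}^{-1/2}v,\qquad \mathbf A_\pm=\begin{bmatrix}\mathbf N&\pm\varepsilon\sqrt\Lambda\,\mathbf g\\0&\sqrt\Lambda\\0&0\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}\sum_{j<k}\mathbf E_j\ell_j^{1/2}\\0\\I\end{bmatrix}.$$

The block rows have heights $2k$, $1$ and $2$. Since $\|\mathbf g\|\asymp q^{-k}$, any sufficiently large $C$ ensures $\varepsilon\|\mathbf g\|\le1$. By (4.3) and the triangular structure, all singular values of $\mathbf A_\pm$ are $\asymp1$. The same holds for $\mathbf B$, because $\mathbf B^T\mathbf B=I+\sum_j\ell_j$.

Let $\mathbf A_0$ be $\mathbf A_\pm$ with $\mathbf g$ replaced by zero. Then $\mathbf A_0^T\mathbf B$ is $\mathbf R_0$ with a zero row appended. The search blocks for $\mathbf A_0$ have a zero last row as well, so their products with $\mathbf A_0$ and $\mathbf A_\pm$ coincide. As $\mathbf N\mathbf Q_j\ell_j=\mathbf E_j\ell_j^{1/2}$, the block $\mathbf Z_j$ is $\mathbf B$ with the first $j$ terms of the sum removed. For all $d\in\mathbb R^2$ and $j\le k$, therefore,

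$$\|(\mathbf A_\pm-\mathbf A_0)^T\mathbf Z_jd\|\le\varepsilon\sqrt\Lambda\,|v^Td|\le\varepsilon\|\mathbf A_\pm\|\,\|\mathbf Z_jd\|.$$

So the replies are $\varepsilon$-accurate. Furthermore, $\mathbf B-\mathbf A_\pm\mathbf X_k=\mathbf Z_k$ and $\mathbf A_\pm^T\mathbf Z_k=\mathbf 0$, which shows that $\mathbf X_k$ is exact.

For $\mathbf x=(\mathbf M+\mathbf I)^{-1}\mathbf R_0c$ we have $\mathbf N\mathbf x=\sum_j\mathbf E_j\ell_j^{1/2}\theta_j$. Block elimination in (1.2) gives, for the last entry of $\mathbf X^\tau c$,

$$\pm\varepsilon\sqrt\Lambda\,(v^Tc-\mathbf g^T\mathbf N\mathbf x)/D=\pm\varepsilon\sqrt\Lambda\,\|c-\theta_{k-1}\|/D,$$

where $D\in(0,2\Lambda+1]$ does not depend on the sign. This entry has modulus $\gtrsim\varepsilon^\nu$, while $\|\mathbf X^\tau\|\le\|\mathbf A_\pm\|\|\mathbf B\|$ is bounded. ∎

In the other direction, the residual gap technique of [10] gives upper bounds with the exponent $\gamma$. Scale so that $\|\mathbf A\|=\|\mathbf B\|=\|c\|=1$, and let $\tau>0$ and $\varepsilon\le1$. Suppose that the recurrences use $\mathbf A\mathbf Q_j+\mathbf F_j$ in place of $\mathbf A\mathbf Q_j$ and, for CGLS, $\mathbf R_j=\mathbf A^T\mathbf Z_j+\mathbf G_j$, where

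$$\|\mathbf F_jd\|\le\varepsilon\|\mathbf Q_jd\|\ \text{ for all }d,\qquad \|\mathbf G_j\|\le\varepsilon\|\mathbf Z_j\|.$$

Up to a factor $\sqrt s$, this describes $\varepsilon$-accurate products with orthonormal bases of the blocks. The vector updates and $m_j=(\mathbf R_j^T\mathbf R_j)^{-1}$ are taken to be exact, and the $\ell_j$ may be any symmetric positive definite matrices. Assume that the computed blocks satisfy $\operatorname{cond}(\mathbf R_j)\le\mu$ for $j<k$, and define $\mathbf x$ by (2.4) and (2.6).

No orthogonality is needed. Apply (2.8) to the computed parameters, and mark the quantities of the resulting exact process with a hat. Section 3 applies to that process, which has the same $u_j$, $\theta_j$ and $\|\mathbf R_j\|$ for $j<k$. The triangle inequality gives $\|\mathbf Q_jd\|\le\sqrt k\,\|\hat{\mathbf Q}_jd\|$. We also have $\|\hat{\mathbf x}\|\le\|\mathbf R_0\|/\tau$ and, for $j<k-1$, $\|\hat{\mathbf Q}_ju_{j+1}\|\le\|\hat{\mathbf Q}_{j+1}u_{j+1}\|$. By (3.7), the vector $\mathbf f\equiv\sum_{j<k}\mathbf F_j(u_j-u_{j+1})$ thus satisfies

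$$\|\mathbf f\|\le10\,k^{3/2}\varepsilon\,\sqrt{\hat\kappa_\tau}\,(1+\tau/\hat\lambda)^{(1-\gamma)/2}\,\|\mathbf R_0\|/\tau. \tag{5.1}$$

For CG, the summation by parts of Section 2 gives

$$\mathbf Bc-(\mathbf A+\tau\mathbf I)\mathbf x=\mathbf R_k\theta_{k-1}+\mathbf f,$$

so (5.1) bounds the residual gap. For CGLS it gives

$$\mathbf A^T(\mathbf Bc-\mathbf A\mathbf x)-\tau\mathbf x=(\mathbf R_k-\mathbf G_k)\theta_{k-1}-\sum_{j<k}\mathbf G_j(\theta_{j-1}-\theta_j)+\mathbf A^T\mathbf f.$$

If $\|\mathbf R_j\|\ge\varepsilon$ for $j<k$, then (3.9) and (5.1) bound the norm of this residual by

$$C'\,\varepsilon^{\gamma-1}\Big(\|\mathbf R_k\|+k^{3/2}\varepsilon\max_{j\le k}\|\mathbf Z_j\|\Big), \tag{5.2}$$

where $C'$ depends only on $\mu$, $\tau$, $\hat\lambda$ and $\hat\Lambda$.

The bounds (5.1) and (5.2) are a posteriori. We do not estimate $\hat\lambda$, $\hat\Lambda$, $\|\mathbf Z_j\|$ or $\|\mathbf R_k\|$ for a general perturbed run. In the runs of Theorem 5.1, however, $\hat{\mathbf M}=\mathbf M$, $\mathbf R_k=\mathbf 0$, the $\mathbf Z_j$ are bounded, and $k$ is logarithmic in $K$ or $1/\varepsilon$. The condition for (5.2) holds there if $C$ is large. Hence $\gamma$ is the best possible exponent in both (5.1) and (5.2).

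## 6 An example in floating point arithmetic

The errors in Theorem 5.1 are chosen adversarially. If we drop the bound on $\mu$, a small example shows the same effect with actual rounding. Examples with explicitly traced rounding are used for other questions about CG in [13].

Consider binary arithmetic with unit roundoff $\varepsilon$, rounding to nearest with ties to even, and no underflow or overflow. Sums are accumulated in order of increasing index, and $2\times2$ systems are solved by Gaussian elimination. Let $\delta\in[\varepsilon,1/2]$ be a power of two, put $\eta=\varepsilon/\delta$, and take

$$\mathbf A=\begin{bmatrix}1&0&-1&0&0\\0&1&0&-\delta&0\\0&0&1&0&0\\0&0&-1&1&\eta\\0&0&0&0&1\\0&0&0&0&-1\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}1&0\\0&1\\1&\delta\\0&\delta\\0&1\\0&1\end{bmatrix}.$$

The absolute row and column sums of $\mathbf A$ are at most $3$. The inverse of its first five rows has squared Frobenius norm at most $8+3\delta^2<9$. So $\operatorname{cond}(\mathbf A)\le9$.

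We run (2.2). In both $\mathbf R_0$ and $\mathbf R_1$, the $(5,2)$ entry is evaluated as $\mathrm{fl}(\varepsilon+1)-1=0$. All other operations in the following list are exact. With $e_i$ the unit vectors,

$$\mathbf R_0=\mathbf P_0=[e_1,e_2],\qquad \mathbf C_0=[e_1,e_2],\qquad \alpha_0=I,$$

$$\mathbf Z_1=[e_3,\ \delta e_3+\delta e_4+e_5+e_6],\qquad \mathbf R_1=[e_3,\ \delta e_4],\qquad \mathbf P_1=[e_1+e_3,\ \delta^2e_2+\delta e_4],$$

$$\mathbf C_1=[e_3-e_4,\ \delta e_4],\qquad \alpha_1=\begin{bmatrix}1&\delta\\1/\delta&2\end{bmatrix},\qquad \mathbf Z_2=[0,\ e_5+e_6],\qquad \mathbf R_2=\mathbf 0.$$

The method stops after two steps. The columns of $\mathbf X_2$ are $(2,\delta,1,1,0)^T$ and $(\delta,\mathrm{fl}(1+2\delta^2),\delta,2\delta,0)^T$. This is the correctly rounded least squares solution.

Now let $\mathbf x$ be the first column of the exact solution of (1.2) for $\tau=1$. It satisfies $2x_1-x_3=1$ and

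$$2x_2=\delta x_4,\quad x_1=4x_3-x_4-\eta x_5,\quad (2+\tfrac12\delta^2)x_4=x_3-\eta x_5,\quad (3+\eta^2)x_5=\eta(x_3-x_4).$$

With $a=1-(2+\delta^2/2)^{-1}\in[1/2,3/5]$, we find $x_5=\eta a\,x_3/(3+\eta^2a)$ and $x_3\ne0$. Hence $\eta/7\le x_5/x_3\le1/5$. The ratios $x_1/x_3$, $x_2/x_3$ and $x_4/x_3$ are positive and at most $4$, $1/8$ and $1/2$, respectively. Thus $\|\mathbf x\|\le4.2\,|x_3|$.

Any $\tilde{\mathbf x}$ formed from the columns of the computed $\mathbf R_j$ and $\mathbf P_j$ has fifth entry zero. Whatever its coefficients are,

$$\frac{\|\tilde{\mathbf x}-\mathbf x\|}{\|\mathbf x\|}\ge\frac{\varepsilon}{30\,\delta}.$$

For $\delta\approx\sqrt\varepsilon$, the error is at least of order $\sqrt\varepsilon$. For $\delta=\varepsilon$, it is at least $1/30$ in every precision. The recursive residuals give no warning, since by (2.7) they vanish for all shifts. Note that both harmful rounding errors were made in the second right-hand side, while the damaged solution belongs to the first.

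The lower bounds of the last two sections are worst-case statements about coupled two–term recurrences. They do not cover methods that spend additional products on refining the shifted solutions, or methods that multiply by orthonormal Lanczos vectors, such as that of Birk and Frommer [2].
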